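\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\iu}{\mathrm{i}}

\title{Residual Networks: Critical Step Size and Polar Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a linear residual network is known to learn symmetric positive definite matrices with step sizes up to half of the stability limit. We remove the factor of two and weaken the symmetry. With four or more layers, every normal target of norm at least one without nonpositive real eigenvalues is learned with every step size below the limit. We then derive a Lyapunov function from the polar decomposition of the network. It shows that a general target with positive determinant is learned, with a smaller step size and in a number of iterations independent of the depth, if its nuclear norm exceeds its trace by less than twice the sum of its two smallest singular values. This bound is sharp in every dimension, and it identifies all $2\times2$ targets with positive determinant that are learned with small steps.
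\end{abstract}

\section{Introduction}

A linear residual network represents a matrix $R\in\mathbb R^{n\times n}$ as a product $W_L\cdots W_1$ of factors that start at the identity. Every $R$ with positive determinant has such a representation with factors near the identity if $L$ is large (Hardt \& Ma, 2017). Whether gradient descent finds one depends on both the step size $\delta$ and the target.

For whitened inputs, Nar \& Sastry (2018a, Theorems 1 and 2) showed that the optima are unstable in the sense of Lyapunov once $\delta$ exceeds
\[
\delta_{\max}=\frac{2}{L\|R\|^{2-2/L}},
\]
and that every layer converges from the identity to $R^{1/L}$ if $\delta\le\min\{1/L,\delta_{\max}/2\}$ and $R$ is symmetric positive definite.\footnote{Their Theorem 2 is stated for diagonalizable $R$ with positive eigenvalues. Symmetry is assumed in the later version (Nar \& Sastry, 2018b), and we show in Section 4 that the conclusion can fail without it.} The stability limit is now known for all targets (Mulayoff \& Michaeli, 2020) and all input covariances (Fang et al., 2026), but the convergence that these results give is local. For two layers, global critical step sizes of decoupled problems were found by Liang \& Mont\'ufar (2025).

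As for the target, Bartlett et al.\ (2018) proved convergence from the identity when $R$ is symmetric positive definite or close to $I$. They also treated $R+R^\top\succ0$, by projecting and refactoring the network after each step. The analysis of Arora et al.\ (2019a) applies to the identity initialization when $\|R-I\|_F$ is less than the smallest singular value of $R$, and Zou et al.\ (2020) obtained rates independent of the depth under a condition on the initial loss. Further targets can be reached by giving up the identity in one layer (Wu et al., 2019; Chou et al., 2020).

We keep the initialization and the algorithm unchanged and improve the convergence theorem of Nar and Sastry in both respects. First, we double its range of step sizes, which closes the gap to $\delta_{\max}$ when $\|R\|\ge1$, and we extend it to normal targets. Second, we treat targets for which the dynamics do not decouple. Let $s_1\ge\dots\ge s_n$ be the singular values of $R$, and define
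\[
D(R)=s_1+\dots+s_n-\tr R .
\]
This quantity vanishes exactly when $R$ is symmetric positive semidefinite. We prove exponential convergence whenever
\begin{equation}\label{cone}
\det R>0\qquad\text{and}\qquad D(R)<2(s_{n-1}+s_n),
\end{equation}
and the right-hand side cannot be increased for any choice of singular values. Condition (\ref{cone}) defines an open cone. It contains all symmetric positive definite matrices, all targets covered by Arora et al.\ (2019a) from the identity, and even some matrices with negative eigenvalues.

Section 2 determines the critical step size. Section 3 introduces the Lyapunov function and bounds the final error of the gradient flow for every target. Section 4 proves convergence of gradient descent under (\ref{cone}), and Section 5 discusses what is left open.

\section{The Critical Step Size}

Throughout, $L\ge2$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Let $\Sigma\succ0$ be the second moment matrix of the inputs, and put
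\[
F=W_L\cdots W_1,\qquad G_i=W_{i+1}^\top\cdots W_L^\top,\qquad H_i=W_1^\top\cdots W_{i-1}^\top ,
\]
with empty products equal to $I$. Gradient descent on $\frac12\|(F-R)\Sigma^{1/2}\|_F^2$ with step size $\delta>0$ is the system
\begin{equation}\label{gd}
W_i[k+1]=W_i[k]+\delta\,G_i[k]\,(R-F[k])\,\Sigma\,H_i[k],\qquad W_i[0]=I .
\end{equation}

We begin with a single eigenvalue $\lambda\in\mathbb C\setminus(-\infty,0]$, for which all layers follow
\begin{equation}\label{scalar}
w[k+1]=w[k]+\delta\,\overline{w[k]}^{\,L-1}\bigl(\lambda-w[k]^L\bigr),\qquad w[0]=1 .
\end{equation}
Let $\lambda^{1/L}$ be the principal root, and set $z=w/\lambda^{1/L}$, $\eta=\delta|\lambda|^{2-2/L}$ and $a=L\eta$. One step sends $z$ to
\[
z'=z+\eta\,\bar z^{L-1}(1-z^L).
\]
The Jacobian at $z=1$ is $(1-a)I$, so this equilibrium is locally exponentially stable if $a<2$. On the positive axis the step is the map $f$ given by
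\[
f(x)-1=(x-1)\bigl(1-a\,q(x)\bigr),\qquad q(x)=\frac1L\sum_{j=L-1}^{2L-2}x^j .
\]
For $a>1$ the state can overshoot the equilibrium, and the following step can increase the error. The next inequality controls these two steps together.

\begin{prop}\label{two}
Let $g$ be a convex combination of powers $x^j$ with $j_0\le j\le3j_0$ for some $j_0\ge1$. If $0<a<2$, $0<x<1\le y$, $x+y\le2$ and $ag(x)>1$, then
\[
0<(ag(x)-1)(ag(y)-1)\le a-1 .
\]
\end{prop}

\begin{proof}
Fix $u>0$ and weight each exponent in proportion to its term in $g(u)$. The exponent then has mean $\bar\jmath\ge j_0$ and variance $v\le j_0^2$, so
$u^2g(u)\,(1/g)''(u)=\bar\jmath^{\,2}+\bar\jmath-v>0$.
Hence $1/g$ is convex and decreasing, and $1/g(x)+1/g(y)\ge2/g(1)=2$. Both factors of the product are positive, and the product equals
\[
1-a\,g(x)g(y)\Bigl(\frac1{g(x)}+\frac1{g(y)}-a\Bigr)\le1-(2-a). \qedhere
\]
\end{proof}

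\begin{prop}\label{real}
If $\lambda>0$, $L\delta\lambda^{2-2/L}<2$ and $\delta(1-\lambda)<1$, then $w[k]$ converges to $\lambda^{1/L}$ exponentially fast.
\end{prop}

\begin{proof}
For $0<x<1$ we have $|1-aq(x)|<1$. If moreover $y=f(x)>1$, then $aq(x)>1$, and Proposition \ref{two} applies with $g=q$. Thus, for $0<x<1$,
\begin{equation}\label{over}
x<f(x)<2-x,\qquad\text{and}\qquad f(x)>1\ \Longrightarrow\ 0<1-f(f(x))\le(a-1)(1-x).
\end{equation}
An orbit starting at $x_0\in(0,1)$ therefore returns to $[x_0,1]$ within two steps. Each return multiplies its distance to $1$ by at most $\max\{1-aq(x_0),a-1\}<1$. So every orbit starting in $(0,1]$ converges to $1$, which settles $\lambda\ge1$.

If $\lambda<1$, then $x_0=\lambda^{-1/L}>1$. On $[1,x_0]$ the ratio $f(x)/x=1-\eta x^{L-2}(x^L-1)$ decreases from $1$ to $1-\delta(1-\lambda)>0$. Hence the orbit either decreases to $1$ or enters $(0,1]$. The rate follows from $|1-a|<1$.
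\end{proof}

For complex $\lambda$, the state also has to stay away from the origin and from the other roots of $\lambda$.

\begin{prop}\label{complex}
If $L\ge4$, $\lambda\notin(-\infty,0]$ and $L\delta\max\{1,|\lambda|\}^{2-2/L}<2$, then $w[k]$ converges to $\lambda^{1/L}$ exponentially fast.
\end{prop}

\begin{proof}
Let $X=\max\{1,|z[0]|\}$. The hypothesis says that $\bar a:=aX^{2L-2}<2$, and we have $|\arg z[0]|<\pi/L$. Consider a point $z=xe^{\iu\alpha}$ with $x>0$, $|\alpha|<\pi/L$ and $t:=\eta x^{2L-2}<1$. Its successor $z'=x'e^{\iu\alpha'}$ is
\[
z'=(1-t)z+tz^{1-L}=f(x)\,e^{\iu\alpha}\bigl(1-\tau+\tau e^{-\iu L\alpha}\bigr),\qquad \tau=\frac{\eta x^{L-1}}{f(x)}\in(0,1).
\]
With $g(x)=(x^{2L-2}+(L-1)x^{L-2})/L$, this gives
\begin{gather}
f(x)\cos(L\alpha/2)\le x'\le f(x),\label{mod}\\
\im z'=(1-\omega)\im z,\qquad t\le\omega:=t+\eta x^{L-2}\,\frac{\sin((L-1)\alpha)}{\sin\alpha}\le a\,g(x),\label{imag}
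\end{gather}
where the quotient is $L-1$ if $\alpha=0$.

\emph{Points with $x\le X$.} Here $t<2/L\le1/2$ and $\omega\le\bar a$. Also $\tau\le\max\{\eta,t\}<2/L$, because $f(x)\ge x$ for $x\le1$ and $f(x)\ge x^{1-L}$ for $1\le x\le X$. For $0\le\phi<\pi$,
\[
\frac{d}{d\phi}\arg(1-\tau+\tau e^{\iu\phi})=\frac12-\frac{1-2\tau}{2|1-\tau+\tau e^{\iu\phi}|^2}\le\tau ,
\]
so this argument lies in $[0,\tau\phi]$. It follows that $|\alpha'|\le|\alpha|$. If $x>1$, then also $x'\le f(x)<x$.

\emph{Overshoots.} Suppose that $x\le1<x'$, and let $z''=x''e^{\iu\alpha''}$ be the successor of $z'$. By (\ref{mod}), $f(x)>1$. Hence $aq(x)>1$, $a>1$, $1/2<x<1$ and $x+x'<2$. If $\cos L\alpha\le0$, we would have $x'^2\le(1-t)^2x^2+t\eta\le1$. Therefore $|\alpha'|\le|\alpha|<\pi/(2L)$. With $v=(L-1)(1-x)$ we have $q(x)\le e^{-v}$, so
\[
(L-1)(x'-1)\le v(2e^{-v}-1)\le ve^{-2v}\le1/(2e).
\]
Thus $\eta x'^{\,2L-2}\le e^{1/e}/2<1$, and (\ref{mod})--(\ref{imag}) apply at $z'$ as well. On $[1,\infty)$ the derivative of $f$ is at most $1-a<0$, so (\ref{over}) gives $x<f(f(x))\le f(x')<1$. By (\ref{mod}), $x/\sqrt2\le x''<1$.

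We claim that
\begin{equation}\label{pair}
\max\{|\im z'|,|\im z''|\}\le(a-1)|\im z| .
\end{equation}
This is trivial for $\alpha=0$, so by symmetry let $\alpha>0$. The segment from $z$ to $z^{1-L}$ meets the real axis at
\[
\frac{\sin L\alpha}{x^{L-1}\sin\alpha+x^{-1}\sin((L-1)\alpha)}\le\frac{L}{x^{L-1}+(L-1)x^{-1}}\le1 ,
\]
by concavity of the sine and the arithmetic-geometric mean inequality. The point $z'$ is on this segment and outside the unit disk, so it lies below the axis. Hence $0<\omega-1\le ag(x)-1\le a-1$. If the value $\omega'$ at $z'$ is at most $1$, then (\ref{pair}) follows at once. Otherwise it follows from Proposition \ref{two}, which applies to $g$ because $2L-2\le3(L-2)$.

Both $z'$ and $z'^{\,1-L}$ have positive real part, so $z''$ does too. By (\ref{pair}),
\[
\sin|\alpha''|\le\sqrt2\sin|\alpha|\le\sqrt2\sin(\pi/(2L))<\sin(\pi/L).
\]
Consequently, the orbit consists of ordinary steps from points with $x\le X$ and of pairs of steps that leave the unit disk and return. Along all of it, $|\alpha|\le\alpha^*$ for some $\alpha^*<\pi/L$.

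\emph{Distance from the origin.} Let $\rho(z)=x\sin(\pi/L-|\alpha|)$. At a point of the orbit with $x>1/2$ we have $f(x)\ge1/4$: either $f(x)\ge(1-t)x$ with $t<1/2$, or the point is an overshoot, where we showed $f>1/2$. By (\ref{mod}), $\rho(z')$ is then at least a positive constant.

If $x\le1/2$, then $\omega<1$, so $z'$ does not cross the real axis. Take $\alpha\ge0$ and $\phi=\pi/L-\alpha$. At $z$ and $z'$ the function $\rho$ equals the real linear function $\im(e^{\iu\pi/L}\bar z)$, whose value at $z^{1-L}$ is $x^{1-L}\sin((L-1)\phi)\ge x\sin\phi$. Hence $\rho(z')\ge\rho(z)$. The two cases show that $x\ge x_{\min}>0$ along the orbit.

\emph{Convergence.} An ordinary step multiplies $|\im z|$ by at most $\max\{1-\eta x_{\min}^{2L-2},\bar a-1\}<1$. With (\ref{pair}), this gives $\im z[k]\to0$. If the orbit enters the closed unit disk, it returns infinitely often. If not, its modulus decreases to some $x\ge1$ with $x\le f(x)$, that is, to $1$. In either case it has a limit point in $(0,1]$. The set of limit points is closed and forward invariant, so it contains $1$ by the proof of Proposition \ref{real}. Local exponential stability finishes the proof.
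\end{proof}

These scalar results carry over to matrices whenever (\ref{gd}) decouples.

\begin{theo}\label{step}
Let $R$ be normal with no eigenvalue in $(-\infty,0]$, and let $\Sigma$ commute with $R$. Write $(\lambda_j,\sigma_j)$ for their eigenvalues in a common orthonormal eigenbasis. Each $W_i[k]$ converges to the principal root $R^{1/L}$ exponentially fast if either
\begin{itemize}
\item[(a)] $L\ge4$ and $L\delta\sigma_j\max\{1,|\lambda_j|\}^{2-2/L}<2$ for all $j$, or
\item[(b)] $R$ is symmetric, and $L\delta\sigma_j\lambda_j^{2-2/L}<2$ and $\delta\sigma_j(1-\lambda_j)<1$ for all $j$.
\end{itemize}
Conversely, if $\lambda_j\ne1$, then $F[k]\to R$ for at most countably many $\delta$ with $L\delta\sigma_j|\lambda_j|^{2-2/L}>2$.
\end{theo}

\begin{proof}
By induction, the layers are equal and diagonal in the common complex eigenbasis, where transposition conjugates their entries. The $j$th entry follows (\ref{scalar}) with target $\lambda_j$ and step size $\delta\sigma_j$. Propositions \ref{complex} and \ref{real} give (a) and (b).

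For the converse, suppose that $w[k]^L\to\lambda_j$. The increments of $w[k]$ tend to zero, so it converges to one of the roots of $\lambda_j$. The Jacobian at each root is $(1-a)I$ with $a>2$, so the root must be hit in finite time. For fixed $k$, however, $w[k]^L-\lambda_j$ is a polynomial in $\delta$ that is nonzero at $\delta=0$.
\end{proof}

For $\Sigma=I$ and $\|R\|>1$, the step size conditions in (a) and (b) both reduce to $\delta<\delta_{\max}$. The identity initialization then succeeds for every step size below the stability limit and for almost none above it. The second condition in (b) cannot be relaxed either, since with $\delta\sigma_j(1-\lambda_j)=1$ the first step sends $w$ to the equilibrium $0$.

\section{A Lyapunov Function from the Polar Decomposition}

If $R$ is not normal, the singular vectors of $F$ move and there is no scalar reduction. We first study the limit of small steps with $\Sigma=I$, namely $\dot W_i=\frac1LG_i(R-F)H_i$. This flow preserves the relations $W_{i+1}^\top W_{i+1}=W_iW_i^\top$, and under them the product satisfies (Arora et al., 2018, Theorem 1)
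\begin{equation}\label{flow}
\dot F=\mathcal K_F(R-F),\qquad \mathcal K_F(Y)=\frac1L\sum_{l=1}^L(FF^\top)^{(L-l)/L}\,Y\,(F^\top F)^{(l-1)/L}.
\end{equation}
We consider (\ref{flow}) from any invertible initial matrix. Write $F=UPV^\top$ with $U,V$ orthogonal and $P=\diag(p_1\ge\dots\ge p_n)$. Let
\[
M=U^\top RV,\qquad T=\tfrac12(M+M^\top),\qquad N=\tfrac12(M-M^\top).
\]
In these bases, $\mathcal K_F$ multiplies the entry $(i,j)$ by $K_{ij}=\frac1L\sum_lp_i^{2(L-l)/L}p_j^{2(l-1)/L}$, and
\begin{equation}\label{K}
p_n^{2-2/L}\le K_{ij}\le p_1^{2-2/L},\qquad \frac{2K_{ij}}{p_i+p_j}\ge p_n^{1-2/L}.
\end{equation}
The last bound follows from the mean value theorem, since for $p_i\neq p_j$ the quotient equals $\frac2L(p_i-p_j)/(p_i^{2/L}-p_j^{2/L})$.

An analytic curve of matrices has an analytic singular value decomposition if the singular values are left unordered (Bunse-Gerstner et al., 1991). After sorting, $U,P,V$ are analytic outside a discrete set of crossing times, at which we take right limits. The diagonal of (\ref{flow}) gives the equation of Arora et al.\ (2019b),
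\begin{equation}\label{sv}
\dot p_i=p_i^{2-2/L}(M_{ii}-p_i).
\end{equation}
Since $|M_{ii}|\le s_1$, the value $p_1$ decreases whenever it exceeds $s_1$, and the derivative of $\log p_n$ is bounded. So the solution exists and is invertible for all $t\ge0$.

The sum $\tr M$ is the inner product of $R$ with $UV^\top$, the orthogonal factor in the polar decomposition of $F$. It is monotone at every depth, and so are its partial sums.

\begin{prop}\label{mono}
Along (\ref{flow}), each sum $S_l=M_{11}+\dots+M_{ll}$ is nondecreasing. Outside the crossing times,
\[
\dot S_n\ge p_n^{1-2/L}\|N\|_F^2,\qquad \sum_{l=1}^n\dot S_l\ge\frac12\,p_n^{1-2/L}\sum_{i\ne j}M_{ij}^2 .
\]
\end{prop}

\begin{proof}
Along any analytic curve of invertible matrices, write $\dot U=U\Omega$ and $\dot V=V\Xi$ with $\Omega,\Xi$ skew-symmetric. Then $Y:=U^\top\dot FV=\Omega P+\dot P-P\Xi$ and $\dot M=-\Omega M+M\Xi$. Hence, for $i\ne j$,
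\begin{equation}\label{frames}
\begin{gathered}
Y_{ij}+Y_{ji}=(p_j-p_i)(\Omega+\Xi)_{ij},\qquad Y_{ij}-Y_{ji}=(p_i+p_j)(\Omega-\Xi)_{ij},\\
\dot M_{ii}=\sum_{j\ne i}\bigl[(\Omega-\Xi)_{ij}N_{ij}-(\Omega+\Xi)_{ij}T_{ij}\bigr].
\end{gathered}
\end{equation}
For the flow, $Y_{ij}=K_{ij}M_{ij}$ when $i\neq j$. So $T_{ij}=0$ if $i\ne j$ and $p_i=p_j$, and
\[
\dot M_{ii}=\sum_{j:\,p_j\ne p_i}\frac{2K_{ij}T_{ij}^2}{p_i-p_j}+\sum_j\frac{2K_{ij}N_{ij}^2}{p_i+p_j}.
\]
In $\dot S_l$, the terms of the first sum with $i,j\le l$ cancel, and those with $i\le l<j$ are nonnegative. Thus $\dot S_l\ge0$. Each pair $i<j$ survives in $\dot S_i$, so (\ref{K}) gives both bounds.

Finally, singular values that meet at a crossing time leave it in the order of their derivatives. By (\ref{sv}), this is the decreasing order of the corresponding $M_{ii}$. That order maximizes every partial sum, so $S_l$ cannot jump down.
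\end{proof}

Monotone traces of this kind are familiar from the Toda flow and from gradient flows on the orthogonal group (Helmke \& Moore, 1994). Here they limit what the network can fail to learn, with no assumption on the target.

\begin{theo}\label{limit}
For every $R\in\mathbb R^{n\times n}$, the solution of (\ref{flow}) with $F(0)=I$ has a limit $F_\infty$. There are orthogonal $U,V$ with $\det U\det V=1$ and real numbers $\zeta_i$ such that
\[
R=U\diag(\zeta_i)V^\top,\qquad F_\infty=U\diag(\max\{\zeta_i,0\})V^\top .
\]
Moreover, $\|R-F_\infty\|_*\le D(R)/2$, with equality if and only if $R$ is symmetric.
\end{theo}

\begin{proof}
The layers are bounded, since $\|W_i\|^L=p_1$. Bounded trajectories of analytic gradient flows converge by {\L}ojasiewicz's theorem, so $F_\infty$ exists; this argument is from Bah et al.\ (2022).

The sums $S_l$ are bounded and monotone, so each $M_{ii}$ has a limit $\zeta_i$. If $p_i$ has a positive limit, (\ref{sv}) forces that limit to be $\zeta_i$. If $p_i\to0$, then $\zeta_i\le0$, since otherwise $p_i$ would eventually increase. Thus $p_i\to\max\{\zeta_i,0\}$.

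Next, $\int_0^\infty p_n^{1-2/L}dt=\infty$. Indeed, if the integral were finite, (\ref{sv}) would bound $\log p_n$ from below, and the integral would diverge. By Proposition \ref{mono}, the off-diagonal part of $M$ therefore tends to zero along a sequence of times tending to infinity. Along a subsequence, $U$ and $V$ converge, which gives the two factorizations. We have $\det U\det V=1$ because $\det F(t)>0$. Lastly,
\[
2\|R-F_\infty\|_*=\sum_i(|\zeta_i|-\zeta_i)=\|R\|_*-S_n(\infty)\le\|R\|_*-S_n(0)=D(R).
\]
If $R$ is not symmetric, then $N(0)\ne0$ and the inequality is strict. If $R$ is symmetric, then $F(t)$ stays symmetric and invertible, hence positive definite, and $S_n$ is constant.
\end{proof}

The symmetric case is the loss of negative eigenvalues observed by Nar \& Sastry (2018a, Proposition 3). Theorem \ref{limit} shows that it is the worst case for a given $D(R)$. It also explains (\ref{cone}). If $\det R>0$, an even number of the $\zeta_i$ are negative, so the final error is either zero or at least $s_{n-1}+s_n$.

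\section{Convergence without Decoupling}

We now make this argument quantitative and transfer it to (\ref{gd}). Let $n\ge2$, assume (\ref{cone}), and put
\[
m=2(s_{n-1}+s_n),\qquad \mu=\Bigl(1-\frac{D(R)}m\Bigr)\min\{1,s_n\},\qquad b=\max\{1,s_1\},\qquad r=1+\|R-I\|_F .
\]
Note that $0<\mu\le1\le b$.

\subsection{A Barrier for the Smallest Singular Value}

By (\ref{sv}), a small singular value shrinks while $M_{nn}$ is negative. The next inequalities show that $\tr M$ must then grow at a comparable rate.

\begin{prop}\label{gap}
Let $M$ have positive determinant, singular values $s_1,\dots,s_n$ and skew-symmetric part $N$, and let $d=D(M)$. Then
\[
M_{ii}\ge s_n-d/2\quad\text{for all }i,\qquad \tfrac12d(m-d)\le\|N\|_F^2\le2s_1d .
\]
\end{prop}

The first bound is a case of the inequalities of Thompson (1977). For the second we use the generating function of a determinantal point process, together with the variance argument behind Temple's inequality.

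\begin{proof}
Write $M=QS$ with $Q$ a rotation and $S$ symmetric positive definite. For any orthogonal $O$ we have $D(OS)=\frac12\|(O-I)S^{1/2}\|_F^2$. Changing the sign of row $i$ of $M$ gives a matrix $OS$ with $\det O=-1$. This $O$ has the eigenvalue $-1$, so $d+2M_{ii}=D(OS)\ge2s_n$. Also, $N$ is the skew-symmetric part of $(Q-I)S$, so $\|N\|_F^2\le s_1\|(Q-I)S^{1/2}\|_F^2=2s_1d$.

For the remaining bound, conjugate by an orthogonal matrix to make $S=\diag(s_j)$. By continuity we may assume that $I+Q$ is invertible. Then $A=(I-Q)(I+Q)^{-1}$ is skew-symmetric, and $Z:=(I-Q)/2=A(I+A)^{-1}$. For $J\subseteq\{1,\dots,n\}$, let $A_J$ be the principal submatrix and $\pi_J=\det A_J/\det(I+A)$. These numbers are nonnegative, sum to one, and vanish when $|J|$ is odd. Draw $J$ from this distribution and let $y=2\sum_{j\in J}s_j$. Expansion in principal minors gives
\[
\mathbb E\,e^{uy}=\frac{\det(I+e^{2uS}A)}{\det(I+A)}=\det\bigl(I+(e^{2uS}-I)Z\bigr).
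\]
The first two derivatives of the logarithm at $u=0$ are
\[
\mathbb E\,y=2\tr(SZ)=d,\qquad \operatorname{Var}y=4\tr(S^2Z)-4\tr(SZSZ)=\tr(S^2)-\tr(M^2)=2\|N\|_F^2 .
\]
Since $|J|$ is even, either $y=0$ or $y\ge m$. Hence $\mathbb E\,y^2\ge m\,\mathbb E\,y$, that is, $\operatorname{Var}y\ge d(m-d)$.
\end{proof}

For $\det F>0$, let $d(F)=\|R\|_*-\tr M\ge0$, with $M$ as in Section 3. Define
\[
\Psi(F)=\Bigl(1-\frac{d(F)}m\Bigr)\min\{1,s_n,p_n\}
\]
if $\det F>0$ and $d(F)<m$, and $\Psi(F)=0$ otherwise. Then $\Psi(I)=\mu$ and $\Psi(F)\le\min\{1,p_n\}$.

\begin{prop}\label{barrier}
The function $\Psi$ is $(2b/\mu)$-Lipschitz in the Frobenius norm. Along a solution of (\ref{flow}) with $\Psi(F(0))>0$, the value $\Psi(F)$ is nondecreasing, $\max\{b,\|F\|\}$ is nonincreasing, and
\[
\|R-F(t)\|_F\le e^{-t\Psi(F(0))^2}\|R-F(0)\|_F .
\]
\end{prop}

\begin{proof}
Along a line segment on which $\Psi>0$, (\ref{frames}) gives $\dot d=-\sum_{i,j}2N_{ij}Y_{ij}/(p_i+p_j)$. Hence $|\dot d|\le\|N\|_F\|\dot F\|_F/p_n$. Since $|\dot p_n|\le\|\dot F\|_F$, Proposition \ref{gap} yields, almost everywhere,
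\[
|\dot\Psi|\le\bigl(1+\|N\|_F/m\bigr)\|\dot F\|_F\le\bigl(1+\sqrt{2s_1/m}\bigr)\|\dot F\|_F\le(2b/\mu)\|\dot F\|_F .
\]
At the boundary of the set $\{\Psi>0\}$, either $p_n\to0$ or $d\to m$. So $\Psi$ is continuous, and the Lipschitz bound holds globally.

Along the flow, Propositions \ref{mono} and \ref{gap} and equation (\ref{sv}) give
\[
\frac{d}{dt}\log(m-d)\ge p_n^{1-2/L}\,\frac d2,\qquad \frac{d}{dt}\log p_n\ge p_n^{1-2/L}\Bigl(s_n-\frac d2-p_n\Bigr).
\]
The terms $d/2$ cancel in the sum. Thus $(m-d)p_n$ is nondecreasing while $p_n\le s_n$, and $m-d$ is always nondecreasing. This proves that $\Psi$ is nondecreasing. The claim on $\|F\|$ follows from (\ref{sv}). The decay of the error follows from (\ref{K}), as $p_n^{2-2/L}\ge\Psi(F(0))^2$.
\end{proof}

\subsection{From the Flow to Gradient Descent}

Gradient descent does not preserve the relations between neighboring layers. We measure their failure by
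\[
\nu=\max_{i<L}\|W_{i+1}^\top W_{i+1}-W_iW_i^\top\| .
\]
Tracking $\nu$, and the telescoping argument below, follow Arora et al.\ (2019a). Let $h=L\delta$, $E=R-F$ and $\Delta_i=G_iE\Sigma H_i$, and let $\Phi$ be the time-$h$ map of (\ref{flow}). The letter $C$ denotes absolute constants.

\begin{prop}\label{onestep}
Suppose that $\Psi(F)\ge\mu/2$, $\|F\|\le2b$, $L^2\nu\le\mu^2/(64b^2)$, $18hb^2\le1$ and $\|\Sigma-I\|\le1$. Then $\|\Delta_i\|_F\le6b\|E\|_F$, and the product $F^+$ of the matrices $W_i+\delta\Delta_i$ satisfies
\[
\|F^+-\Phi(F)\|_F\le Ch\Bigl(\frac{b^4L^2\nu}{\mu^2}+\frac{hb^6}{\mu^2}+b^2\|\Sigma-I\|\Bigr)\|E\|_F .
\]
\end{prop}

\begin{proof}
We use the following consequence of operator monotonicity. If $A,A'\succeq\epsilon I$ with $0<\epsilon\le1$, and $0\le\gamma\le1$, then
\begin{equation}\label{power}
\|A^\gamma-A'^\gamma\|\le\|A-A'\|/\epsilon .
\end{equation}
Indeed, with $u=\|A-A'\|$ we have $A^\gamma\preceq(A'+uI)^\gamma\preceq A'^\gamma+\gamma\epsilon^{\gamma-1}uI$, and the same with $A,A'$ exchanged.

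\emph{The layers.} Let $B=\max\{1,\|W_1\|,\dots,\|W_L\|\}$ and fix $j\le L$. For $1\le i\le j$, consider
\[
H_i(W_i^\top W_i)^{j-i+1}H_i^\top=H_{i+1}(W_iW_i^\top)^{j-i}H_{i+1}^\top .
\]
Consecutive matrices in this list differ in norm by at most $L\nu B^{2L}$. Comparing the first and the last,
\begin{equation}\label{tele}
\|H_{j+1}H_{j+1}^\top-(W_1^\top W_1)^j\|\le L^2\nu B^{2L},
\end{equation}
where $H_{L+1}=F^\top$. The squared norms of neighboring layers differ by at most $\nu$. So if $B>1$, then $\|W_1\|^{2L}\ge B^{2L}(1-L^2\nu)$, and (\ref{tele}) with $j=L$ gives $4b^2\ge B^{2L}(1-2L^2\nu)$. In all cases $B^{2L}\le8b^2$. Since $\|\Sigma\|\le2$ and $\|E\|\le3b$, we obtain $\|\Delta_i\|_F\le6b\|E\|_F$ and $\|\Delta_i\|\le18b^2$.

The right-hand side of (\ref{tele}) is at most $8b^2L^2\nu\le\mu^2/8$. As $F^\top F\succeq(\mu^2/4)I$, we get $(W_1^\top W_1)^L\succeq(\mu^2/8)I$. Now (\ref{power}) and (\ref{tele}) give
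\[
\|H_iH_i^\top-(F^\top F)^{(i-1)/L}\|\le Cb^2L^2\nu/\mu^2 .
\]
Transposing the network gives the same bound for $G_i^\top G_i-(FF^\top)^{(L-i)/L}$. All four of these matrices have norm at most $8b^2$.

\emph{The discrete step.} The part of $F^+$ linear in $\delta$ is $\delta\sum_iG_i^\top G_iE\Sigma H_iH_i^\top$. By the preceding bounds, its Frobenius distance to $h\mathcal K_F(E)$ is at most
\[
Ch\bigl(b^4L^2\nu/\mu^2+b^2\|\Sigma-I\|\bigr)\|E\|_F .
\]
For $j\ge2$ there are at most $L^j/j!$ terms of degree $j$, each of Frobenius norm at most $(18b^2\delta)^j\|E\|_F$. Together they contribute at most $Ch^2b^4\|E\|_F$.

\emph{The flow.} Let $F(t)$ solve (\ref{flow}) from $F$ for $0\le t\le h$. By Proposition \ref{barrier}, its singular values stay in $[\mu/2,2b]$ and its error does not increase. Hence $\|F(t)-F\|_F\le4hb^2\|E\|_F$ and $\|F(t)-F\|\le12hb^3$. By (\ref{power}), each fractional power in (\ref{flow}) changes by at most $Chb^4/\mu^2$. Therefore
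\[
\|\mathcal K_{F(t)}(R-F(t))-\mathcal K_F(E)\|_F\le Chb^6\mu^{-2}\|E\|_F .
\]
Integrating over $[0,h]$ and adding the three errors proves the claim.
\end{proof}

Every error in Proposition \ref{onestep} is proportional to $\|E\|_F$. The errors are therefore summable, and the barrier can absorb their total.

\begin{theo}\label{main}
There is an absolute constant $c>0$ with the following property. Let $n,L\ge2$, $\det R>0$ and $D(R)<2(s_{n-1}+s_n)$. If
\[
\delta\le\frac{c\,\mu^8}{L\,b^7r^3}\qquad\text{and}\qquad\|\Sigma-I\|\le\frac{c\,\mu^4}{b^3r},
\]
then the iterates of (\ref{gd}) satisfy
\[
\|F[k]-R\|_F\le\Bigl(1-\frac{L\delta\mu^2}{16}\Bigr)^k\|I-R\|_F\qquad\text{for all }k\ge0 .
\]
Each layer converges exponentially fast, and $\|W_i[k]-I\|_F\le96\,br/(L\mu^2)$ for all $k$.
\end{theo}

\begin{proof}
Let $\theta=h\mu^2/16$. We prove by induction that
\begin{equation}\label{ind}
\Psi(F[k])\ge\frac\mu2,\quad\|F[k]\|\le2b,\quad\|E[k]\|_F\le(1-\theta)^k\|E[0]\|_F,\quad L^2\nu[k]\le\frac{576\,hb^2r^2}{\mu^2}.
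\end{equation}
This holds for $k=0$. Suppose that it holds up to $k$. If $c$ is small enough, Proposition \ref{onestep} applies at every step $j\le k$, and $\xi_j=F[j+1]-\Phi(F[j])$ satisfies
\[
\|\xi_j\|_F\le Ch\Bigl(\frac{hb^6r^2}{\mu^4}+b^2\|\Sigma-I\|\Bigr)\|E[j]\|_F\le2Cc\,\frac{h\mu^4}{br}\|E[j]\|_F\le\frac{\theta\mu^2}{4br}\|E[j]\|_F .
\]
Since $\sum_{j\le k}\|E[j]\|_F\le r/\theta$, we have $\sum_{j\le k}\|\xi_j\|_F\le\mu^2/(4b)$. Proposition \ref{barrier} now gives
\begin{gather*}
\Psi(F[k+1])\ge\mu-\frac{2b}\mu\cdot\frac{\mu^2}{4b}=\frac\mu2,\qquad \|F[k+1]\|\le b+\frac{\mu^2}{4b}\le2b,\\
\|E[k+1]\|_F\le(e^{-4\theta}+\theta)\|E[k]\|_F\le(1-\theta)\|E[k]\|_F .
\end{gather*}
For the last part of (\ref{ind}), note that $W_{i+1}^\top\Delta_{i+1}=\Delta_iW_i^\top$. One step therefore changes $W_{i+1}^\top W_{i+1}-W_iW_i^\top$ by exactly $\delta^2(\Delta_{i+1}^\top\Delta_{i+1}-\Delta_i\Delta_i^\top)$. This is a difference of positive semidefinite matrices, so its norm is at most $36\delta^2b^2\|E\|_F^2$. Summing gives $L^2\nu[k+1]\le36h^2b^2r^2/\theta$, which completes the induction.

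At step $k$ each layer moves by at most $6\delta br(1-\theta)^k$. Summing this series gives the claims on the layers.
\end{proof}

With the largest permitted step size, accuracy $\varepsilon$ takes $O(b^7r^3\mu^{-10}\log(r/\varepsilon))$ iterations at every depth. The matrix $\Sigma$ need not commute with $R$. In the remarks that follow, $\Sigma=I$.

The bound on $D(R)$ is sharp for every choice of singular values. The target
\[
R=\diag(s_1,\dots,s_{n-2},-s_{n-1},-s_n)
\]
has positive determinant and $D(R)=2(s_{n-1}+s_n)$. For every $\delta\le1/(1+s_1)$, the last two diagonal entries of each layer remain in $[0,1]$, so $F[k]$ does not approach $R$.

For comparison, the condition $\|R-I\|_F<s_n$ of Arora et al.\ (2019a) implies $\det R>0$ and
\[
2D(R)=\|R-I\|_F^2-\sum_i(s_i-1)^2<2s_n-1 .
\]
It thus keeps $D(R)$ below a quarter of our threshold and confines the singular values to a bounded range. Condition (\ref{cone}) allows any positive singular values.

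For $n=2$, the second inequality in (\ref{cone}) reads $D(-R)>0$. Hence \emph{a $2\times2$ target with positive determinant is learned with all sufficiently small step sizes if and only if it is not symmetric negative definite}. For example, $\bigl(\begin{smallmatrix}-1&\epsilon\\0&-2\end{smallmatrix}\bigr)$ is learned for every $\epsilon\ne0$, although it has no real square root.

More generally, if $R$ is block diagonal in an orthonormal basis, then (\ref{gd}) splits. It then suffices that each block satisfies (\ref{cone}) or is a positive scalar. This covers every $I+uv^\top$ with positive determinant, as well as the normal targets of Theorem \ref{step} for $L=2,3$ and small steps.

Finally, the layers need not converge to $R^{1/L}$. The target $\bigl(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\bigr)$ is diagonalizable with positive eigenvalues and satisfies (\ref{cone}). By (\ref{ind}), its limiting layers have $\nu=O(\delta)$. Since $R^{1/L}$ is not normal, they cannot all equal $R^{1/L}$ when $\delta$ is small.

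\section{Discussion}

For the targets of Theorem \ref{step} with whitened inputs and norm above one, the step size that makes the optima unstable is also the step size up to which the identity initialization succeeds. Once the dynamics are coupled, a useful measure of progress is the alignment of the polar factor with the target. It ignores the singular values of the network, which is why Theorem \ref{main} needs no assumption that the initial loss is small.

The results have three limitations. The step size in Theorem \ref{main} has the order $1/L$ of the stability limit, but its dependence on the target is conservative, and we have not shown that $\delta_{\max}$ can be approached throughout the cone. Theorem \ref{limit} covers every target but concerns only the flow. Condition (\ref{cone}) is the best possible bound on $D(R)$ in terms of the singular values, yet for $n\ge3$ it is not necessary, as Theorem \ref{step} shows. Whether the exact identity initialization learns almost every target with positive determinant is a question that we settle only for $n=2$.

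\section*{References}
\small
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt}
\item Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\item Arora, S., Cohen, N., Golowich, N., and Hu, W. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019a.
\item Arora, S., Cohen, N., Hu, W., and Luo, Y. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019b.
\item Bah, B., Rauhut, H., Terstiege, U., and Westdickenberg, M. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11, 2022.
\item Bartlett, P. L., Helmbold, D. P., and Long, P. M. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. arXiv:1802.06093, 2018.
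\item Bunse-Gerstner, A., Byers, R., Mehrmann, V., and Nichols, N. K. Numerical computation of an analytic singular value decomposition of a matrix valued function. \emph{Numerische Mathematik}, 60, 1991.
\item Chou, H.-H., Gieshoff, C., Maly, J., and Rauhut, H. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. arXiv:2011.13772, 2020.
\item Fang, Y., Calhoun, V. D., and Bi, Y. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.
\item Hardt, M. and Ma, T. Identity matters in deep learning. \emph{ICLR}, 2017.
\item Helmke, U. and Moore, J. B. \emph{Optimization and Dynamical Systems}. Springer, 1994.
\item Liang, S. and Mont\'ufar, G. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.
\item Mulayoff, R. and Michaeli, T. Unique properties of flat minima in deep networks. \emph{ICML}, 2020.
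\item Nar, K. and Sastry, S. Residual networks: Lyapunov stability and convex decomposition. arXiv:1803.08203, 2018a.
\item Nar, K. and Sastry, S. Step size matters in deep learning. arXiv:1805.08890, 2018b.
\item Thompson, R. C. Singular values, diagonal elements, and convexity. \emph{SIAM Journal on Applied Mathematics}, 32, 1977.
\item Wu, L., Wang, Q., and Ma, C. Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645, 2019.
\item Zou, D., Long, P. M., and Gu, Q. On the global convergence of training deep linear ResNets. arXiv:2003.01094, 2020.
\end{list}

\end{document}
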